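# The Complexity of Positive Instance Queries in Non-Horn Temporal DL-Lite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artale et al. (2022) showed that positive temporal instance queries mediated by Horn temporal *DL-Lite* ontologies are FO(RPR)-rewritable, and so in NC¹ for data complexity. For disjunctive concept inclusions they recorded a coNP lower bound and no upper bound. We settle this case for Horn role inclusions with non-empty left-hand sides. Query answering is decidable, Tower-complete for combined complexity and PSpace-complete for data complexity. Two axioms and one timestamp suffice for PSpace-hardness. With Krom role inclusions the problem is undecidable.

We then classify single ontologies of the decidable language. Either all queries over an ontology are FO(RPR)-rewritable, or one of them is coNP-hard. If existential restrictions are in a normal form and queries may use an auxiliary periodic concept, this becomes a trichotomy: the worst-case data complexity is in NC¹, coNP-complete or PSpace-complete.

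## 1. Introduction

Once an ontology-mediated query has been rewritten into first-order logic, a database system can evaluate it. Artale, Kontchakov, Kovtunova, Ryzhikov, Wolter and Zakharyaschev (2022) developed this method for timestamped data. Their ontologies combine *DL-Lite* with linear temporal logic over $(\mathbb Z,<)$. Their ontology-mediated positive instance queries (OMPIQs) freely nest $\sqcap$, $\sqcup$, existential restrictions and temporal operators.

They prove that every OMPIQ with a Horn ontology is rewritable into FO(RPR), first-order logic with relational primitive recursion. For atomic queries, only the role inclusions (RIs) have to be Horn, and the concept inclusions (CIs) can be arbitrary. For OMPIQs with non-Horn CIs, their Table 4 lists the coNP-hardness inherited from the atemporal case and leaves even decidability open.

To see what time adds, consider devices that are always in one of two modes, with links that stay once installed:
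$$\top\sqsubseteq \mathsf{Active}\sqcup\mathsf{Standby},\qquad \mathsf{linkedTo}\sqsubseteq\Box_F\,\mathsf{linkedTo}.\tag{1}$$
A query can ask whether some unwanted pattern of modes on linked devices is bound to occur. To refute it, one must schedule the modes for the whole future. The links outlive the data, so the schedules of different devices constrain each other forever.

Call an RI *guarded* if its left-hand side is non-empty.

**Theorem A.** *For ontologies with arbitrary CIs and guarded Horn RIs, answering OMPIQs is PSpace-complete for data complexity and Tower-complete for combined complexity. Both lower bounds hold for fixed ontologies, the first one for (1). With Krom RIs the problem is undecidable.*

Table 1 compares this with the known bounds.

| CIs / RIs | Artale et al. (2022) | This article |
|---|---|---|
| bool or krom / guarded core, horn⁺ or horn | coNP-hard | data: PSpace-complete; combined: Tower-complete |
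| any / krom | coNP-hard | combined: undecidable |

*Table 1. Answering OMPIQs. The entries hold whether ontologies use $\Box$, $\bigcirc$ or both.*

Next we determine how far the rewritability theorem extends. An ontology is *deterministic* if, over any consistent data, every individual has a unique minimal way to evolve (Section 5).

**Theorem B.** *Let $\mathcal O$ have guarded Horn RIs. If $\mathcal O$ is deterministic, all OMPIQs over $\mathcal O$ are FO(RPR)-rewritable. Otherwise, one of them is coNP-hard.*

Our last result locates the border between coNP and PSpace. It needs two definitions.

An ontology is *normal* if, whenever $\exists S$ occurs on the right of a CI, $\exists S^-$ does not, and neither $S$ nor $S^-$ occurs on the right of an RI. Any ontology has a normal model-conservative extension: replace $\exists S$ on the right by $\exists P_S$, for a fresh $P_S\sqsubseteq S$. The theorem then applies to the extension, whose new names may occur in queries.

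A *clocked OMPIQ over $\mathcal O$* is an OMPIQ whose ontology is
$$\mathcal O^{[L]}=\mathcal O\cup\{K\sqsubseteq\bigcirc_F^LK,\ K\sqsubseteq\bigcirc_P^LK\},$$
for a fresh concept name $K$ and some $L\ge1$.

**Theorem C.** *For every normal $\mathcal O$ with guarded Horn RIs, one of the following holds for the data complexity of clocked OMPIQs over $\mathcal O$:*

1. *all of them are FO(RPR)-rewritable;*
2. *all are in coNP and one is coNP-hard;*
3. *all are in PSpace and one is PSpace-hard.*

Case 3 occurs exactly when an individual can face unboundedly many choices in a direction of time in which it stays linked to a named individual. Normality and the clock are needed only for the lower bound in that case.

Section 2 fixes notation, and Section 3 describes counter-models. Sections 4, 5 and 6 prove Theorems A, B and C.

### 1.1 Related Work

Our forest models adapt the beams and rods of Artale et al. (2022). Monadic second-order logic (MSO) is the standard tool for deciding products of LTL with modal K. These products are non-elementary, and undecidable under global axioms (Halpern & Vardi, 1989; Gabbay et al., 2003). Theorem 4 extends the MSO method to global *DL-Lite* axioms, and Theorem 8 is the usual grid argument.

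PSpace-complete data complexity is known for temporal datalog (Chomicki & Imieliński, 1988) and a fragment of temporal $\mathcal{EL}$ (Gutiérrez-Basulto et al., 2016). There the ontology passes information between individuals, which (1) cannot do. In temporal conjunctive queries (Baader et al., 2015; Borgwardt & Thost, 2020), temporal operators do not occur under quantifiers over individuals. Our PSpace lower bounds rely on such nesting.

Classifying ontologies by their hardest query is due to Lutz and Wolter (2017). Determinism is a form of their materialisability, and Theorem 12 follows their use of Schaerf's (1993) reduction. Rewritings into FO(RPR) for the one-dimensional case are due to Artale et al. (2021). The two-cycle argument in Theorem 18 is familiar from the growth of regular languages (Szilard et al., 1992).

## 2. Temporal DL-Lite and Positive Instance Queries

A *role* $S$ is a role name or its inverse. A *basic concept* is a concept name or $\exists S$. *Temporalised* concepts and roles are obtained by prefixing these with operators from $\Box_F,\Box_P,\bigcirc_F,\bigcirc_P$. A CI or RI has the form
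$$\vartheta_1\sqcap\dots\sqcap\vartheta_k\sqsubseteq\vartheta_{k+1}\sqcup\dots\sqcup\vartheta_{k+m},$$
with temporalised concepts or roles $\vartheta_i$. It is *Horn* if $m\le1$, *Krom* if $k+m\le2$, *core* if it is both, and *guarded* if $k\ge1$. A horn⁺ RI is a Horn RI without temporal operators on the left. Sets of RIs are closed under inverting all roles.

**Except in Theorem 8, an ontology is a finite set of arbitrary CIs and guarded Horn RIs.**

Interpretations have a constant domain and time $\mathbb Z$. Temporal operators are strict, and inclusions hold at every instant. An ABox $\mathcal A$ is a finite set of atoms $A(a,t)$ and $P(a,b,t)$, with timestamps in unary. Its *span* is $[\min\mathcal A,\max\mathcal A]$.

A *positive concept* is built from $\top$ and concept names using $\sqcap$, $\sqcup$, $\exists S.\lambda$, and the future and past versions of $\bigcirc$, $\Diamond$, $\Box$ and until. An OMPIQ is a pair $(\mathcal O,\varkappa)$ with a positive concept $\varkappa$. A pair $(a,\ell)$, with $a$ named in $\mathcal A$ and $\ell$ in its span, is a *certain answer* if $\varkappa$ holds at $(a,\ell)$ in all models of $(\mathcal O,\mathcal A)$. Queries and ABoxes may use names outside $\mathcal O$.

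We write $\Diamond$ for $\Diamond_F\Diamond_P$, $\Box$ for $\Box_F\Box_P$, and $\bigcirc^n$ for a shift by $n\in\mathbb Z$. An empty disjunction in a query stands for an unused concept name. Tower is the class defined by Schmitz (2016), with hardness under elementary reductions.

### 2.1 Words over the Integers

A *word* maps $\mathbb Z$ to subsets of a finite set. We identify it with a set of pairs (symbol, instant), and regard a tuple of words as one word with several tracks. *Definable* means MSO-definable over $(\mathbb Z,<)$.

We use the following form of Büchi's theorem (Büchi, 1962; Perrin & Pin, 2004). MSO over $(\mathbb Z,<)$ is decidable in time bounded by a tower of exponentials of linear height. Every definable set of words is accepted by a finite automaton with one Büchi condition for each direction.

The *type* of a finite factor is the set of pairs of states that it connects. The type of a half-infinite factor is the set of states from which it is accepted. Replacing a factor by one of the same type preserves acceptance. Types of finite factors form a finite monoid, so there is an *exponent* $e$ such that $v^e$ and $v^{2e}$ always have the same type.

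A *$\pi$-break* of a word $x$ in an interval $J$ is an instant $t$ with $t,t+\pi\in J$ and $x(t)\ne x(t+\pi)$. Passing from $\pi$ to $k\pi$ multiplies the number of breaks by at most $k$. A union or tuple of words has at most as many breaks as its components together.

**Lemma 1.** *For every definable function $f$ on words there is $e\geq 1$ such that, if $x$ has no $\pi$-break in $[t-e\pi,t+3e\pi]$, then $f(x)(t)=f(x)(t+e\pi)$. Hence, if $x$ has $k$ $\pi$-breaks in $J$, then $f(x)$ has at most $5e\pi(k+1)$ $e\pi$-breaks in $J$.*

*Proof.* For each possible value, take an automaton checking that $f(x)$ has that value at a marked position. Let $e$ be a common exponent. Let $v$ be the factor on $[t,t+\pi)$, and $\dot v$ the same factor with its first position marked. Marking $t$ gives the factor $v^e\dot vv^{3e-1}$, and marking $t+e\pi$ gives $v^{2e}\dot vv^{2e-1}$. These have the same type. For the count, the window of each $e\pi$-break either leaves $J$ or contains a $\pi$-break in $J$. ∎

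## 3. Forest Models and Certificates

A *rod* is a word over roles that satisfies the RIs. Rods are closed under intersection, and the empty word is a rod by guardedness. If a finite set $D$ is contained in a rod, let $r_D$ be the least such rod. We write $r_{S,n}$ when $D=\{(S,n)\}$, and $r_{a,b}$ when $D=\{(S,t)\mid S(a,b,t)\in\mathcal A\}$. The rod $r^-$ has all roles of $r$ inverted.

The map $D\mapsto r_D$ is definable. By Lemma 1, there are $s,p\ge1$, depending only on $\mathcal O$, such that $r_D$ is $p$-periodic on $[\max D+s,\infty)$ and on $(-\infty,\min D-s]$.

A *beam* is a word $\beta$ over the basic concepts in the vocabulary of $\mathcal O$ that satisfies the CIs and the following condition:

**(cl)** if $\exists S\in\beta(n)$, then $S$ is non-empty in some model of $\mathcal O$, and $\exists S'\in\beta(t)$ for all $(S',t)\in r_{S,n}$.

The basic concepts true at any element of a model form a beam. A role $S$ is *generating* if $\exists S$ occurs on the right of a CI.

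Suppose that all $r_{a,b}$ exist. The *seed* of a named individual $a$ consists of the pairs $(A,t)$ with $A(a,t)\in\mathcal A$ and the pairs $(\exists S,t)$ with $(S,t)\in r_{a,b}$ for some $b$, restricted to the vocabulary of $\mathcal O$. The seed of a *witness* $wS^n$ is $\{(\exists S',t)\mid(S',t)\in r^-_{S,n}\}$. A *minimal beam* of an element is a beam that is $\subseteq$-minimal among those containing its seed.

A *forest* is built from the named individuals as follows. Give each element $w$ a minimal beam $\beta_w$. For each generating $S$ and each $n$ with $\exists S\in\beta_w(n)$, add a child $wS^n$, joined to $w$ by $r_{S,n}$, and continue. Named individuals are joined by the $r_{a,b}$. Concept names of $\mathcal O$ are interpreted by the beams, and other concept names by $\mathcal A$. The choices at different elements are independent.

**Lemma 2.** *(i) Every beam containing a seed includes a minimal one.*

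*(ii) Every forest is a model of $(\mathcal O,\mathcal A)$ in which each element has exactly its chosen beam.*

*(iii) $(a,\ell)$ is a certain answer to $(\mathcal O,\varkappa)$ iff $\varkappa$ holds at $(a,\ell)$ in all forests.*

*Proof.* (i) By Zorn's lemma, it suffices to show that the intersection of a chain of beams is a beam. Condition (cl) is clearly preserved. A temporalised concept holds at $t$ iff the word contains a certain fixed set of pairs. So if the left-hand side of a CI holds at $t$ in the intersection, it holds in all members. One of the finitely many disjuncts then holds in all members, and hence in the intersection. By (cl), every witness therefore has a minimal beam.

(ii) Every pair of elements carries a rod, so the RIs hold. If $\exists S$ is true at $(w,t)$, then it is in $\beta_w(t)$, by the seed or by (cl).

Conversely, delete from $\beta_w$ all pairs $(\exists S,t)$ that are false in the forest. No such $S$ is generating, so the CIs remain true. The seed is retained. So is (cl), because a rod containing $(S,n)$ includes $r_{S,n}$. By minimality, nothing was deleted. Hence the CIs hold in the forest.

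(iii) Given a model, we build a forest with a homomorphism into it. Send named individuals to their interpretations. For each element, choose a minimal beam inside the beam of its image. Send $wS^n$ to an $S$-successor, at $n$, of the image of $w$. Homomorphisms preserve positive concepts, so the claim follows with (ii). ∎

Fix $\varkappa$, and let $d$ be its nesting depth of existential restrictions. Its *letters* are its subconcepts that are concept names or have the form $\exists S.\lambda$. The *level* of a letter is its nesting depth.

An *annotation* $\alpha$ is a word over the letters. We write $\alpha_j$ and $\alpha_{<j}$ for its parts of level $j$ and of lower levels. For a subconcept $\lambda$, let $\lambda^\alpha\subseteq\mathbb Z$ be its value as an LTL formula over the letters. The *contribution* of $\alpha$ along a rod $r$ is
$$r[\alpha]=\{(\exists S.\lambda,t)\mid \exists S.\lambda\text{ is a letter},\ S\in r(t),\ t\in\lambda^\alpha\}.$$
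It is monotone in $\alpha$, and its level $j$ depends only on $\alpha_{<j}$.

A pair $(\beta,\alpha)$ is *$0$-good* if $\alpha$ contains all occurrences in $\beta$ of concept names of $\varkappa$. For $i>0$, it is *$i$-good* if, in addition, it has a *valid child* for each generating $S$ and each $n$ with $\exists S\in\beta(n)$. A valid child is an $(i-1)$-good pair $(\beta',\alpha')$ such that $\beta'$ is a minimal beam of $wS^n$ and
$$r_{S,n}[\alpha']\subseteq\alpha,\qquad r^-_{S,n}[\alpha]\subseteq\alpha'.$$
For each $i$, being $i$-good is definable.

A *certificate* for $(\mathcal A,a,\ell)$ gives each named $b$ a pair $(\beta^b,\alpha^b)$ such that:

- **(c1)** $\beta^b$ is a minimal beam of $b$, and $(\beta^b,\alpha^b)$ is $d$-good;
- **(c2)** $\alpha^b$ contains the letters asserted of $b$ in $\mathcal A$, and includes $r_{b,b'}[\alpha^{b'}]$ for all named $b'$;
- **(c3)** $\ell\notin\varkappa^{\alpha^a}$.

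**Lemma 3.** *$(a,\ell)$ is not a certain answer iff all $r_{b,b'}$ exist and there is a certificate.*

*Proof.* Truth of $\varkappa$ at named individuals does not change if a forest is cut off below depth $d$. Call an assignment of annotations to the remaining elements *sound* if each annotation contains the concept names true at its element and the contributions of its neighbours.

The true values of the letters in the truncated forest form a sound assignment. By induction on levels, it is the least one. Unfolding the definition of goodness, (c1) and (c2) say exactly that the given pairs extend to a truncated forest with a sound assignment. Now apply Lemma 2. ∎

Let $x^b$ be the word whose tracks are the seed of $b$, $\beta^b$, $\alpha^b$ and all the $\lambda^{\alpha^b}$. One automaton $\mathfrak A$, depending only on $(\mathcal O,\varkappa)$, checks (c1) and the correctness of the last tracks. Correctness of the seeds, (c2) and (c3) are *pointwise* conditions: each compares the words $x^b$ with the ABox and its rods at a single instant.

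## 4. Complexity of Answering OMPIQs

### 4.1 Upper Bounds

**Theorem 4.** *Answering OMPIQs is in Tower. For a fixed OMPIQ it is in PSpace, and can be done in time $2^{O(n)}|\mathcal A|^{O(1)}$ on ABoxes with $n$ individuals.*

*Proof.* The roles that are non-empty in some model can be found in exponential space (Artale et al., 2022, Section 4.1). The condition in Lemma 3 is then an MSO sentence computable in elementary time. This gives the first claim.

For a fixed OMPIQ, the rods $r_{b,b'}$ are computable in polynomial time. Take the product of $n$ copies of $\mathfrak A$ with a counter that records the instant exactly within distance $s$ of the span, and its direction and residue modulo $p$ elsewhere. Keep the transitions that satisfy the pointwise conditions.

A certificate exists iff some path leads from a past cycle meeting all $n$ left Büchi conditions to a future cycle meeting all $n$ right ones. The graph has $2^{O(n)}|\mathcal A|^{O(1)}$ vertices and can be searched in polynomial space. ∎

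### 4.2 Lower Bounds

We use the following form of corridor tiling (see van Emde Boas, 1997). There are a finite set $\Gamma$, relations $H,V\subseteq\Gamma^2$ and a tile $\#\in\Gamma$ for which the problem below is PSpace-complete. Here $(\#,\#)\in H\cap V$, and no other pair in $H$ involves $\#$.

> Given $\gamma_1,\dots,\gamma_n\in\Gamma$, is there a finite matrix with this first row and last row $\#^n$, in which horizontal neighbours are in $H$ and vertical neighbours are in $V$?

The rows encode configurations of a fixed linear-space machine, and $\#^n$ can follow only its accepting configuration. We code tiles by a surjection $\{0,1\}^m\to\Gamma$.

Below, $\mathit{op}$ is either $\Box$ or $\bigcirc$. A role $R$ is made *rigid* by $R\sqsubseteq\mathit{op}_FR$ and $R\sqsubseteq\mathit{op}_PR$.

**Theorem 5.** *Some OMPIQ over $\{\top\sqsubseteq A_0\sqcup A_1,\ R\sqsubseteq\mathit{op}_FR\}$ is PSpace-hard, even on ABoxes with one timestamp.*

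*Proof.* All atoms have timestamp $0$. Take individuals $a,b_1,\dots,b_n$ with $Q(a,b_i)$, $I_{\gamma_i}(b_i)$ and $R(b_i,b_{i+1})$. Give each $b_i$ another $m$ $R$-successors of its own, labelled $M_1,\dots,M_m$. Put
$$T_\gamma=\bigsqcup_{\varepsilon\text{ codes }\gamma}\ \mathop{\sqcap}_{j\le m}\exists R.(\Diamond M_j\sqcap A_{\varepsilon_j}).$$
In a forest, exactly one $T_\gamma$ holds at $(b_i,t)$ for each $t\ge0$, and none holds anywhere else. Every infinite matrix with $n$ columns arises in this way. The concept
$$\exists Q.\Big(\bigsqcup_{\gamma\ne\gamma'}(I_\gamma\sqcap T_{\gamma'})\ \sqcup\bigsqcup_{(\gamma,\gamma')\notin V}\!\Diamond(T_\gamma\sqcap\bigcirc_FT_{\gamma'})\ \sqcup\bigsqcup_{(\gamma,\gamma')\notin H}\!\Diamond(T_\gamma\sqcap\exists R.T_{\gamma'})\ \sqcup\ \Box_F\bigsqcup_{\gamma\ne\#}T_\gamma\Big)$$
fails at $(a,0)$ iff the matrix has the given first row, respects $H$ and $V$, and has a later row $\#^n$. ∎

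So the problem is fixed-parameter tractable in the number of individuals, while bounding the number of timestamps does not help. Artale et al. (2022) ask about both parameters.

**Theorem 6.** *Answering OMPIQs is Tower-hard over the fixed ABox $\{D(a,0)\}$ and the fixed ontology with $\top\sqsubseteq A_0\sqcup A_1$, $\top\sqsubseteq\exists P$, $P\sqsubseteq R$ and rigid $R$.*

*Proof.* Validity of FO$(<)$ sentences on binary words over $\mathbb Z$ is Tower-hard, since finite words can be encoded in them (Stockmeyer, 1974; Schmitz, 2016). Write a sentence without negation, using $A_0$, $A_1$, $<$ and $=$, so that quantifiers at nesting depth $i$ bind $t_i$.

Every forest consists of all elements $aP^{n_1}\cdots P^{n_l}$, and $a$ carries an arbitrary binary word. Put $h=\exists P^-.\top$ and ${\uparrow}\lambda=\exists R^-.\lambda$. At the element above, $h_i={\uparrow}^{l-i}h$ holds exactly at the instant $n_i$. So witnesses act as the reference pointers of hybrid logic (Goranko, 1996). Translate subformulas under $l$ quantifiers by
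$$A_\varepsilon(t_i)^*=\Diamond(h_i\sqcap{\uparrow}^lA_\varepsilon),\qquad(t_i<t_j)^*=\Diamond(h_i\sqcap\Diamond_Fh_j),\qquad(t_i=t_j)^*=\Diamond(h_i\sqcap h_j),$$
$$(\exists t_{l+1}\psi)^*=\Diamond\exists P.\psi^*,\qquad(\forall t_{l+1}\psi)^*=\Box\exists P.\psi^*,$$
with $\wedge,\vee$ becoming $\sqcap,\sqcup$.

By induction, $\psi^*$ holds at $aP^{n_1}\cdots P^{n_l}$, at any instant, iff the word of $a$ satisfies $\psi(n_1,\dots,n_l)$. So a sentence is valid iff $(a,0)$ is a certain answer to its translation. ∎

**Remark 7.** The pointers also work in the Horn ontology obtained by dropping the covering CI. Put
$$\delta_0=\Diamond_F\Diamond_Fh\sqcup\Diamond_P\Diamond_Ph,\qquad\delta_{n+1}=\exists P.\Box\exists P.\Diamond\big(({\uparrow}h\sqcup{\uparrow}^2h)\sqcap\delta_n\big).$$
Then $\delta_n$ holds at $(wP^k,t)$ iff $|t-k|>2^n$, because $\delta_{n+1}$ says that no instant is within $2^n$ of both $t$ and $k$. The periodicity lemma in Section 6.2 of Artale et al. (2022) has a threshold linear in the query size. As $|\delta_n|=O(n)$, that threshold is too small. We do not use the lemma, and Theorem 10 gives an independent proof of FO(RPR)-rewritability.

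**Theorem 8.** *Answering OMPIQs is undecidable for core CIs and Krom RIs, with either choice of $\mathit{op}$.*

*Proof.* Given any tile system $(\Gamma,H,V)$, take $\top\sqsubseteq\exists R$ with rigid $R$, and the RIs $\top\sqsubseteq U$ and $\top\sqsubseteq P_j^0\sqcup P_j^1$ for $j\le m$. Let $T_\gamma$ be the disjunction of $\sqcap_j\exists P_j^{\varepsilon_j}$ over the codes $\varepsilon$ of $\gamma$. Let $\lambda$ be the disjunction of the $V$- and $H$-violations from Theorem 5.

In a model refuting $\exists U.\lambda$, any infinite $R$-chain yields a tiling of $\mathbb N\times\mathbb Z$. Conversely, such a tiling yields a refuting model with domain $\mathbb N$ and $R$ the successor relation. This tiling problem is undecidable (Berger, 1966). ∎

Using covering CIs for the bits instead shows that Theorem 4 fails if the unguarded RI $\top\sqsubseteq U$ is admitted. Theorem A is proved.

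## 5. Rewriting OMPIQs over Deterministic Ontologies

An ontology is *deterministic* if, in every ABox consistent with it, each individual has exactly one minimal beam. Horn ontologies are deterministic.

A generating role $S$ that is non-empty in some model is *quiet* if building the subtree rooted at $wS^0$ involves no choice. Otherwise it is *noisy*. The seed of $wS^n$ is that of $b$ in $\{S(a,b,n)\}$, so a deterministic ontology has no noisy roles.

**Lemma 9.** *For $i,j\ge1$ there is a definable function $f_{i,j}$ with the following property. Every $i$-good pair $(\beta,\alpha)$ has a least valid child for each quiet $S$ and each $n$ with $\exists S\in\beta(n)$. The union of the level-$j$ contributions of these children is $f_{i,j}(\beta,\alpha_{<j})$.*

*Proof.* The subtree of a quiet child is unique. Its least sound assignment whose root includes $r^-_{S,n}[\alpha]$ is computed level by level, and its levels below $j$ depend only on $\alpha_{<j}$.

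So a level-$j$ pair is in the union iff, for some such $S$ and $n$, it lies in $r_{S,n}[\alpha']$ for every $(i-1)$-good $(\beta',\alpha')$ in which $\beta'$ is the child's minimal beam and $r^-_{S,n}[\alpha_{<j}]\subseteq\alpha'$. This is an MSO condition. ∎

**Theorem 10.** *All OMPIQs over a deterministic ontology are FO(RPR)-rewritable.*

*Proof.* A consistent ABox has a unique forest. In its least sound assignment, level $0$ is read from the beams and the ABox. For $j\geq 1$,
$$\alpha^b_j=f_{d,j}(\beta^b,\alpha^b_{<j})\ \cup\ \bigcup_{b'}\big(r_{b,b'}[\alpha^{b'}_{<j}]\big)_j.$$
Thus the rods, seeds, beams, annotations and finally $\varkappa^{\alpha^a}$ are obtained from the ABox by a fixed sequence of operations on words indexed by one or two individuals. Each operation applies a definable function or takes a union over an index.

By Lemma 1, all these words have a fixed period beyond a fixed distance from the span. So each is described by its restriction to the span and a bounded number of bits for the two tails. We define these descriptions in FO(RPR) by induction along the sequence.

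A union is an existential quantifier. For a definable function, fix the tail bits of its input. Each output bit is then a regular property of the finite input word, possibly with a marked position. Relational primitive recursion defines the run of a deterministic automaton for this property, with the individuals and the marked position as parameters. Take the disjunction over all values of the tail bits.

Finally, $\mathcal A$ is inconsistent iff some rod $r_{b,b'}$ does not exist or some seed is contained in no beam. This is expressed in the same way and added as a disjunct. ∎

**Lemma 11.** *If a seed has several minimal beams, there are disjunctions $\lambda_0,\lambda_1$ of temporalised concepts such that, at instant $0$, every minimal beam satisfies $\lambda_0\sqcup\lambda_1$, and each $\lambda_\varepsilon$ fails in some minimal beam.*

*Proof.* The intersection of all beams containing the seed is not a beam. It satisfies (cl), so it violates a CI at some $t$. Then all these beams satisfy the right-hand side at $t$, but no single disjunct holds in all of them.

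Take a minimal sub-disjunction that holds in all of them, split it into two non-empty parts, and prefix every disjunct with $\bigcirc^t$. Each part fails in some beam, and so in some minimal beam. ∎

**Theorem 12.** *Over every non-deterministic ontology, some OMPIQ is coNP-hard.*

*Proof.* Take a consistent ABox with an individual $b$ to which Lemma 11 applies. Given a 3-CNF, take a disjoint copy of this ABox for each variable $z$, with $b_z$ the copy of $b$. Add an individual $a$, and an individual $c$ with $Q(a,c,0)$ for each clause. Add $L_j^\varepsilon(c,b_z,0)$ if setting $z=\varepsilon$ falsifies the $j$th literal of $c$. All new role names are fresh, so the seeds of the copies do not change.

By Lemma 2, $(a,0)$ is a certain answer to $\exists Q.\sqcap_{j\le3}(\exists L^0_j.\lambda_0\sqcup\exists L^1_j.\lambda_1)$ iff the 3-CNF is unsatisfiable. ∎

Theorem B follows.

## 6. The Border between coNP and PSpace

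The two *sides* of a named individual $b$ are $[\max\mathcal A+s,\infty)$ and $(-\infty,\min\mathcal A-s]$. A side is *linked* if some $r_{b,b'}$ is non-empty on it. Rods and seeds are $p$-periodic on each side. An instant $n$ is *noisy* for $\beta$ if $\exists S\in\beta(n)$ for a noisy $S$.

**Definition 13.** An ontology is *tame* if there are $c$ and $\pi_0$ such that, in every consistent ABox, every minimal beam of a named individual has at most $c$ $\pi_0$-breaks and at most $c$ noisy instants on each linked side. A beam that obeys these bounds on an interval is *tame on* it.

Applied to $\{S(a,b,n)\}$, the definition also covers a witness $wS^n$, with sides $[n+s,\infty)$ and $(-\infty,n-s]$. Deterministic ontologies are tame by Lemma 1.

**Example 14.** An ontology without temporal operators in its RIs has no linked sides, so it is tame. The ontology
$$\{C\sqsubseteq\bigcirc_PC,\ \ C\sqsubseteq A_0\sqcup A_1,\ \ R\sqsubseteq\bigcirc_FR\}$$
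is also tame, since choices recur only in the past and links persist only in the future. With $R\sqsubseteq\bigcirc_PR$ in place of its RI, it is not tame.

### 6.1 Tame Ontologies

Tameness bounds the breaks of each beam, but an element may have infinitely many children whose breaks occur at different times. The next lemma shows that its annotation can still be made to have few breaks.

**Lemma 15.** *Let $\mathcal O$ be tame. For all $i,j\le d$ and $\pi$ there are $C$ and $\pi'$ with the following property. Let $(\beta,\alpha)$ be $i$-good, let $\beta$ be tame on an interval $J\ne\mathbb Z$, and let $y\subseteq\alpha_j$. Suppose $y$ and $\alpha_{<j}$ have at most $k\ge1$ $\pi$-breaks in $J$. Then level-$j$ letters can be deleted from $\alpha$ inside $J$ so that the pair stays $i$-good, $\alpha_j$ still includes $y$, and $\alpha_j$ has at most $Ck$ $\pi'$-breaks in $J$.*

*Proof.* "Few breaks" will mean $O(k)$ breaks, where the period and the implied constant depend only on $\mathcal O,\varkappa,i,j,\pi$. By Lemma 1, definable functions preserve having few breaks in an interval.

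We use induction on $i$. If $i=0$ or $j=0$, keep inside $J$ only $y$ and, for $j=0$, the concept names of $\beta$. Shrinking $\alpha$ only shrinks its contributions, so the pair stays good.

Let $i,j>0$, and fix valid children. We modify them, keeping them valid for $\alpha$, so that the union $z$ of their level-$j$ contributions has few breaks in $J$. Replacing $\alpha_j$ on $J$ by $y\cup z$ then proves the lemma.

*Quiet children.* Take the least ones. By Lemma 9, their joint contribution is a definable function of $\beta$ and $\alpha_{<j}$, so it has few breaks in $J$.

*A single noisy child.* Let $(\beta',\alpha')$ be the child for $S$ and $n$. On an unlinked side it contributes nothing. Let $J'$ be the intersection of $J$ with a linked side. On $J'$, the beam $\beta'$ is tame and $r_{S,n}$ is periodic. So each level below $j$ of $r^-_{S,n}[\alpha]$ has few breaks in $J'$.

Apply the induction hypothesis to the child on $J'$, for the levels $0,\dots,j-1$ in turn. In each step, retain the corresponding level of $r^-_{S,n}[\alpha]$. The child stays valid, and its level-$j$ contribution now has few breaks in $J'$. The two sides omit fewer than $2s$ instants. So, after both have been treated, this contribution has few breaks in $J$.

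*All noisy children together.* Only boundedly many have $n\in J$, as $\beta$ is tame on $J$. For the others, fix $S$ and take an automaton that reads the tracks $(\{n\},\alpha,\beta',\alpha',z')$. It checks that $(\beta',\alpha')$ is a valid child for $S$ and $n$, and that $z'=r_{S,n}[\alpha']$.

Group these children by the type of their factor on $J$. In each group, replace this factor by that of one representative. The first track is empty on $J$ and the second is common to all children, so these two tracks do not change. Acceptance is preserved, so all children stay valid. They now make only boundedly many different contributions on $J$, each with few breaks at level $j$. Hence $z$ has few breaks in $J$. ∎

**Theorem 16.** *Every OMPIQ over a tame ontology is in coNP.*

*Proof.* We turn any certificate into one with a polynomial description. Let $J$ be the future side, and call $b$ linked if $J$ is linked for $b$.

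For $j=0,\dots,d$ in turn, apply Lemma 15 on $J$ to every linked $b$, with $y$ the level-$j$ part of $\bigcup_{b'}r_{b,b'}[\alpha^{b'}]$. Only linked $b'$ contribute on $J$, and their lower levels have already been treated. So each round multiplies the bound on the number of breaks by $O(|\mathcal A|)$. Conditions (c1)–(c3) are preserved. Do the same on the past side.

By Lemma 1, there is now a constant multiple $\pi$ of $p$ such that the words $x^b$ of the linked individuals have polynomially many $\pi$-breaks in $J$ altogether. Let $e$ be an exponent of $\mathfrak A$.

Suppose that an interval of length $2e\pi$ in $J$ lies before the last break and contains no break. There each linked $x^b$ has a factor $v_b^{2e}$ with $|v_b|=\pi$. Replace it by $v_b^e$, for all linked $b$ at once. This preserves acceptance by $\mathfrak A$ and creates no new break. It also preserves the pointwise conditions, since rods and seeds are $p$-periodic on $J$ and unlinked individuals have no links there. Repeating this step brings the last break within polynomial distance of the span.

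An unlinked $b$ has an empty seed on $J$. Replace this part of $x^b$ by an ultimately periodic word of constant size that has an empty seed track and is accepted from the same state.

Treat the past side in the same way. The resulting certificate can be guessed and checked in polynomial time. ∎

### 6.2 Ontologies That Are Not Tame

**Lemma 17.** *Let $\mathcal O$ be normal and $S$ noisy. There are positive concepts $\lambda_0,\lambda_1$ with the following property. Let $b$ be named, with $\exists S\in\beta_b(n)$ and no atom $S(b,b',n)$ in the ABox. Then $\lambda_0\sqcup\lambda_1$ holds at $(b,n)$, and either disjunct can be made false by the choice of the subtree at $bS^n$ alone.*

*Proof.* By normality, a least rod $r_D$ contains a generating role only where $D$ does, and the inverse of a generating role is not generating. So, for generating $S'$, the only possible $S'$-successor of a witness $w$ at $t$ is $wS'^{\,t}$. Likewise, $bS^n$ is the only $S$-successor of $b$ at $n$.

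As $S$ is noisy, some path $wS^0S_1^{n_1}\cdots S_l^{n_l}$ leads through elements with unique minimal beams to one with several. Take the two concepts of Lemma 11 for the last element, with time measured from its creation. Prefix both with
$$\exists S.\bigcirc^{n_1}\exists S_1.\bigcirc^{n_2-n_1}\cdots\exists S_l.$$
This prefix can follow only the given path. ∎

**Theorem 18.** *If $\mathcal O$ is normal and not tame, some clocked OMPIQ over $\mathcal O$ is PSpace-hard.*

*Proof.* We extract a repeatable choice from $\mathcal O$, and then use the query to force every counter-model to repeat it.

*Step 1: pumping.* Take an automaton, with $g$ states, for the pairs $(\sigma,\beta)$ in which $\beta$ is a minimal beam containing $\sigma$. Let $\pi=(gp)!$, and let $c$ be sufficiently large.

There are a consistent ABox $\mathcal G$, an individual $b$ and a minimal beam $\beta$ of $b$ with more than $c$ $\pi$-breaks, or more than $c$ noisy instants, on a linked side $J$. By symmetry, assume that $J$ is the future side. Fix $b'$, a role $S$ and a residue class modulo $p$ such that $S\in r_{b',b}(t)$ for all $t\in J$ in this class.

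Choose $g+1$ instants of $J$ in this class so that each gap between them contains a $\pi$-break or, respectively, a noisy instant. An accepting run has the same state at two of them. Write $\beta=x\,v\,y$, where $v$ lies between these two instants. Shift time so that $v$ starts at $0$.

In the noisy case, put $v_0=v_1=v$. In the other case, view the run on $v$ as a closed walk on pairs (state, residue modulo $p$). Removing inner cycles gives a closed walk of length at most $gp$, with beam track $v'$. Put $v_0=v^{|v'|}$ and $v_1=(v')^{|v|}$. These words have equal length. They differ, since $v_0$ has a $\pi$-break and $v_1$ has none.

In both cases the seed track keeps its $p$-periodic pattern. So **all words in $x\{v_0,v_1\}^*y$ are minimal beams of $b$**.

The seed is ultimately periodic. Hence the words that can replace $x$, or $y$, with the same seed and boundary state form a non-empty $\omega$-regular set, and we can take both ultimately periodic. Choose $m$ with $2^m\ge|\Gamma|$ so that, for $L=m|v_0|$,
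$$x=\cdots x_2x_2x_1,\qquad y=y_1y_2y_2\cdots,\qquad|x_1|=|x_2|=|y_1|=|y_2|=L.$$
Let $W=\{v_0,v_1\}^m$. We use the ontology $\mathcal O^{[L]}$.

*Step 2: reading bits.* If $v_0\ne v_1$, they are incomparable under $\subseteq$, since $xv_0y$ and $xv_1y$ are both minimal. Let $\lambda_\varepsilon$ be the conjunction of all $\bigcirc^lB$ with $B\in v_\varepsilon(l)$. In the noisy case, take the concepts of Lemma 17, shifted to a noisy position of $v$. Either way, we have:

**(∗)** If $b$ has a beam in $x\{v_0,v_1\}^hy$, then $\lambda_0$ or $\lambda_1$ holds at the start of each of the $h$ middle factors. For any $h$ bits, such a beam and its subtrees can be chosen so that exactly the prescribed $\lambda_\varepsilon$ holds at each start.

Put
$$T_\gamma=\bigsqcup_{\varepsilon\text{ codes }\gamma}\ \mathop{\sqcap}_{j\le m}\bigcirc^{(j-1)|v_0|}\lambda_{\varepsilon_j},\qquad T_*=\bigsqcup_{\gamma\ne\#}T_\gamma.$$

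*Step 3: the ABox.* Given $\gamma_1,\dots,\gamma_n$, take $n$ disjoint copies of $\mathcal G$, with copies $b_i,b'_i$ of $b,b'$. For $i<n$, add $S'(b'_i,b_{i+1},t)$ whenever $S'(b',b,t)\in\mathcal G$. With a new individual $a$ and fresh names, add at time $0$ the atoms
$$Q(a,b_i),\quad Q'(a,b'_i),\quad K(b_i),\quad Z(b_i),\quad I_{\gamma_i}(b_i),\quad M_{i\bmod4}(b_i).$$
In the vocabulary of $\mathcal O$, no seed of a copied individual changes. Define
$$N=K\sqcap(Z\sqcup\Diamond_PZ),\qquad\bar N=\Diamond_FZ\sqcup\bigsqcup_{0<l<L}\bigcirc^lK,\qquad N^-=K\sqcap\bigcirc^L\Diamond_FZ.$$
At $b_i$ in any forest, $N$ holds exactly at $0,L,2L,\dots$, and $\bar N$ at all other instants. The concept $N^-$ holds exactly at $-2L,-3L,\dots$.

*Step 4: the query.* A positive concept cannot see that an atom is missing, but it can see an extra one. For a finite set $X$ of finite words, let
$$E(X)=\mathop{\sqcap}_{u\in X}\ \bigsqcup_{l<|u|}\ \bigsqcup_{B\notin u(l)}\bigcirc^lB,$$
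where $B$ ranges over the basic concepts in the vocabulary of $\mathcal O$. It says that the factor starting now is contained in no word of $X$. Put
$$\begin{aligned}\mathit{Bad}={}&\Diamond\big(N^-\sqcap E(x_2)\big)\ \sqcup\ \bigcirc^{-L}E(x_1)\ \sqcup\\&\Box\Big(\bar N\sqcup T_*\sqcup E(Wy_1)\sqcup\Diamond_P\big(N\sqcap E(W)\big)\sqcup\bigcirc^L\Diamond_F\big(N\sqcap E(y_2)\big)\Big).\end{aligned}$$
Then $\mathit{Bad}$ fails at $(b_i,0)$ iff there is $k\ge0$ such that $T_*$ fails at $kL$ and the beam of $b_i$, without $K$, is contained in a word of $xW^{k+1}y$. That word is a minimal beam, so the containment is an equality.

Let $\hat T_\gamma=N\sqcap T_\gamma\sqcap\Box_P(\bar N\sqcup T_*)$. This reads tiles only up to the first row in which $T_*$ fails. The query is
$$\begin{aligned}\varkappa={}&\exists Q.\Big(\mathit{Bad}\sqcup\bigsqcup_{\gamma\ne\gamma'}(I_\gamma\sqcap\hat T_{\gamma'})\sqcup\bigsqcup_{(\gamma,\gamma')\notin V}\Diamond(\hat T_\gamma\sqcap\bigcirc^L\hat T_{\gamma'})\Big)\ \sqcup\\&\exists Q'.\bigsqcup_{(\gamma,\gamma')\notin H}\ \bigsqcup_{j\in\mathbb Z_4}\Diamond\Big(\exists S.(\Diamond M_j\sqcap\hat T_\gamma)\sqcap\exists S.(\Diamond M_{j+1}\sqcap\hat T_{\gamma'})\Big).\end{aligned}$$
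It does not depend on $n$ or on the first row.

*Step 5: correctness.* At the instants $0,L,2L,\dots$, the $M$-labelled $S$-successors of $b'_i$ are $b_i$ and $b_{i+1}$, together with $b_{i-1}$ if $b=b'$, as far as these exist. Since labels are taken modulo $4$, the second line of $\varkappa$ compares exactly the adjacent columns.

Suppose a tiling exists, and cut it at its first row $\#^n$, say row $k$, counting from $0$. By (∗), there is a forest in which each $b_i$ has a beam in $xW^{k+1}y$ and displays exactly the codes of column $i$. There $\mathit{Bad}$ fails, and $\hat T_\gamma$ holds only for the tiles of that column. So $\varkappa$ fails at $(a,0)$.

Conversely, suppose $\varkappa$ fails at $(a,0)$ in a forest. For each $i$, take $k$ as in Step 4. By (∗), some $T_\gamma$ holds at $b_i$ at each of $0,L,\dots,kL$. Let $k_i\le k$ be the first row in which $T_*$ fails. Put $\#$ in that row, and in each earlier row put some $\gamma\ne\#$ for which $T_\gamma$ holds.

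All chosen tiles satisfy $\hat T_\gamma$. So they agree with the given first row and respect $V$ and $H$. As $\#$ is $H$-related only to itself, all $k_i$ coincide. We have obtained a tiling. ∎

*Proof of Theorem C.* The minimal beams for $\mathcal O^{[L]}$ are those for $\mathcal O$, each extended by the least $L$-periodic $K$-track containing the assertions. So $\mathcal O^{[L]}$ is deterministic, or tame, whenever $\mathcal O$ is.

If $\mathcal O$ is deterministic, Theorem 10 gives case 1. If it is tame but not deterministic, Theorems 12 and 16 give case 2. If it is not tame, Theorems 4 and 18 give case 3. ∎

## 7. Conclusions

For guarded Horn RIs, FO(RPR)-rewritability of all OMPIQs extends from Horn to deterministic ontologies, and no further unless NC¹ = NP. Beyond that class, query answering remains decidable, but one covering axiom and one persistent role make it PSpace-complete for data complexity. Three questions remain open.

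- **(clocks)** Does the trichotomy hold without the auxiliary periodic concept?
- **(normal form)** Does it hold for ontologies that are not normal? There a choice made by one witness can be hidden by another, so Lemma 17 does not apply.
- **(query depth)** What is the exact combined complexity for a fixed nesting depth of existential restrictions?
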